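# Computing $\|A\|_{\infty,1}$ in Time $(2-\varepsilon)^n$ for Square Matrices with Bounded Integer Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each fixed $C$, the norm $\|A\|_{\infty,1}$ of an $m\times n$ integer matrix with $m\le Cn$ and $|a_{ij}|\le C$ is computed exactly by a deterministic algorithm in time $O(2^{(1-\varepsilon)n})$, where $\varepsilon>0$ depends only on $C$. The same bound follows for the cut norm of such matrices and for the Gale–Berlekamp switching game.

**Key words.** Matrix norm, cut norm, bilinear programming, exact algorithm, branch and bound

## 1 Introduction

Rohn [13], [14] proved NP-hardness of computing
$$\|A\|_{\infty,1}=\max\{\|Az\|_1;\ z\in\{-1,1\}^n\}=\max\{y^TAz;\ y\in\{-1,1\}^m,\ z\in\{-1,1\}^n\},$$
and derived from it the hardness of several problems with inexact data. This leaves open whether the $2^n$ evaluations in the first formula are needed. Enumeration of this kind is still in use, for instance for local bounds of Bell inequalities [4].

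For the MC-matrices of [13] one may take $y=z$, and the algorithm of Williams [18] runs in time $O(1.74^n)$. A general square matrix gives $2n$ variables, and that algorithm is then slower than enumeration. The methods of [1], [2] and [8] give exponential savings for bounded integer matrices with $O(n)$ nonzero entries. To my knowledge, no bound $(2-\varepsilon)^n$ was known for all square matrices with entries $\pm1$.

The main result is Theorem 1. It gives such a bound whenever the entries are bounded integers and $m=O(n)$, with no assumption on sparsity, rank or symmetry. It rests on Proposition 1, which says that, under suitable conditions, a sum of not too many absolute values cannot be nearly maximal on a large part of the cube. Section 4 builds a search tree in which either this fact applies, or the optimal signs can be predicted, or the remaining problem is sparse. Section 6 gives consequences, and the appendix shows that $\varepsilon$ must depend on $m/n$ under the Strong Exponential Time Hypothesis.

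The value of $\varepsilon$ is far too small for practical use. Matrices with unbounded entries are not covered.

## 2 Tools

We write $\gamma$ for a standard normal variable and $\varphi$ for its density. The following known results are used; all implied constants are absolute unless a parameter is said to be fixed.

**(T1)** (Khinchin's inequality [15].) The Euclidean norms of the rows of a matrix $B$ sum to at most $\sqrt2\,\|B\|_{\infty,1}$. The same holds for the columns.

**(T2)** (Grothendieck factorization, computed by semidefinite programming [3], [17].) For a rational matrix $B$ one can find in deterministic polynomial time numbers $\alpha_i,\beta_j\ge0$ with $\sum\alpha_i\le1$, $\sum\beta_j\le1$ and
$$|y^TBx|\le2\|B\|_{\infty,1}\Big(\sum\alpha_iy_i^2\Big)^{1/2}\Big(\sum\beta_jx_j^2\Big)^{1/2}\quad\text{for all }x,y.$$

**(T3)** ([7].) Let $\xi$ be a sum of independent centered variables bounded by $W$ in absolute value, and let $V$ be its variance. Then $\mathbb E\psi(\xi)=\mathbb E\psi(\sqrt V\gamma)+O(W)$ for each 1-Lipschitz function $\psi$.

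**(T4)** ([5].) Let $\xi$ be a sum of independent centered vectors in $R^1$ or $R^2$ of length at most $\eta$. Suppose its covariance matrix has all eigenvalues at least $\frac12$. Then the probability that $\xi$ lies in a given convex set is within $O(\eta)$ of that for a centered normal vector with the same covariance.

**(T5)** ([6, Thms. 6.10 and 3.20].) If $F$ is convex and $\ell$-Lipschitz in the Euclidean norm and $x$ is uniform on $\{-1,1\}^n$, then
$$\Pr(F(x)\ge\mathbb EF+t)\le\exp(-t^2/8\ell^2)\qquad(t>0).$$
If $g$ is a standard normal vector and $\psi$ is smooth, then $\operatorname{Var}\psi(g)\le\mathbb E\|\nabla\psi(g)\|_2^2$.

**(T6)** (Alman, Chan and Williams [1], derandomizing [2].) There is a $c_1>0$ such that the following holds for each fixed $d\ge2$. Given two lists of $2^h$ vectors in $\{0,1\}^{dh}$, a pair at maximal Hamming distance, one vector from each list, can be found in deterministic time $O(2^{(2-c_1/(d\log^2d))h})$.

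## 3 Spread functions

From now on, $Q$ is an integer exceeding a sufficiently large absolute constant, and
$$\kappa=Q^{-2000}.$$
Consider a function
$$F(x)=c_0+c^Tx+\|Ax+b\|_1,$$
where $A$ is $m\times n$ with rows $a_i$. Let $\hat A$ be $A$ with $c^T$ added as row number $0$, and put
$$N=N(F)=\|\hat A\|_{\infty,1}=\max\{\|c+A^Ty\|_1;\ \|y\|_\infty\le1\}.$$
Every subgradient of $F$ has 1-norm at most $N$. Let $M$ be the maximum of $F$ on $[-1,1]^n$, and let $\mathbb EF$ be its mean over the vertices. Put $\sigma_i=\|a_i\|_2$ and $\sigma(S)=\sum_{i\in S}\sigma_i$. By (T1), $\sum_i\sigma_i\le\sqrt2N$.

**Definition** Let $k\ge1$. The function $F$ is called *$k$-spread* if $N>0$ and the following hold:

(i) there are $\alpha_0,\dots,\alpha_m\ge0$ with sum at most 1 such that $\|\hat A^Ty\|_2\le4Nk^{-1/2}(\sum\alpha_iy_i^2)^{1/2}$ for all $y$;

(ii) there is a $w$ with $\|w\|_\infty\le\frac12$ and $|a_iw+b_i|\le Q\sigma_i$ for all $i$;

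(iii) there are a maximizer $z\in\{-1,1\}^n$ and a set $Z$ containing all but at most $Qk$ rows of $A$ such that $\sum_{i\in Z}|a_iz+b_i|\le\kappa N$;

(iv) $|a_{ij}|\le W$ for all $i,j$, where $W\max\{m,k\}\le\kappa N$.

**Proposition 1** *If $F$ is $k$-spread, then $M-\mathbb EF\ge\sqrt\kappa\,N$.*

*Proof.* We may delete the zero rows of $A$ and assume $c_0=0$. Put $\tau=N/k$, so that $W\le\kappa\tau$. Define
$$\Phi(r,V)=\mathbb E|r+\sqrt V\gamma|,\qquad G(u)=c^Tu+\sum_i\Phi\Big(a_iu+b_i,\ \sum_ja_{ij}^2(1-u_j^2)\Big).$$
The function $\Phi$ is convex, even and 1-Lipschitz in $r$. It is increasing in $V$ and 1-Lipschitz in $\sqrt V$.

If $x$ has independent $\pm1$ coordinates and mean $u$, then the expectation of $F(x)$ is $G(u)+O(Wm)$ by (T3). Hence
$$G(0)=\mathbb EF+O(\kappa N),\qquad G(u)\le M+O(\kappa N)\quad\text{for }\|u\|_\infty\le1.\tag{1}$$

1\) *The rows in $Z$ have small total norm.* Let $y_i=0$ for $i\in Z$, and $y_i=\operatorname{sgn}(a_iz+b_i)$ otherwise. Then
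$$F(x)\ge c^Tx+y^T(Ax+b)+\sum_{i\in Z}|a_ix+b_i|.$$
The affine part is at least $M-\kappa N$ at $z$, hence at least $M-2\kappa N$ at $(1-\kappa)z$. Take $x$ with independent $\pm1$ coordinates and mean $(1-\kappa)z$. Each coordinate has variance at least $\kappa$, so (T3) gives
$$M\ge M-2\kappa N+\sqrt{2\kappa/\pi}\,\sigma(Z)-O(Wm).$$
Thus $\sigma(Z)=O(\sqrt\kappa N)$.

2\) *Regular rows.* For $1\le P\le Q^{19}$, call row $i$ *$P$-regular* if
$$\alpha_i\le P^2/(16k)\quad\text{and}\quad\sigma_i\ge\tau/P.$$
By (i), the matrix formed by these rows has spectral norm at most $P\tau$.

Applying (i) to random signs gives $\sum_i\sigma_i^2\le16N^2/k$, so $\sigma(S)\le4N\sqrt{|S|/k}$ for every $S$. At most $16k/P^2$ rows violate the first condition, so their total norm is at most $16N/P$. The rows violating the second condition have total norm at most $Qk\tau/P+\sigma(Z)$. Therefore
$$\sigma(\text{rows that are not }P\text{-regular})\le2QN/P.\tag{2}$$

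3\) *The number $\Theta=M-F(0)$ is at least $Q^{-17}N$.* By convexity, $F(w)\ge2F(0)-F(-w)\ge M-2\Theta$. Let $x$ be a sign vector and $S$ a set of rows. From (ii) and the identity $\frac12(|r+t|+|r-t|)=\max\{|r|,|t|\}$ we get
$$M\ge\tfrac12\big(F(w+\tfrac12x)+F(w-\tfrac12x)\big)\ge F(w)+\tfrac12\|A_Sx\|_1-Q\sigma(S),$$
where $A_S$ consists of the rows in $S$. Hence
$$\|A_S\|_{\infty,1}\le4\Theta+2Q\sigma(S).\tag{3}$$
A subgradient of $F$ at $0$ has 1-norm at most $\Theta$, so
$$N\le\Theta+2\|A\|_{\infty,1}\le9\Theta+4Q\sum_i\sigma_i.$$
We are done if $\Theta\ge N/18$. Otherwise $\sum_i\sigma_i\ge N/(8Q)$, and by (2) the $Q^3$-regular rows have total norm at least $N/(16Q)$. Let $n_j$ be the sum of $a_{ij}^2$ over these rows. Then
$$n_j\le Q^6\tau^2,\qquad\sum_jn_j\ge\tau N/(16Q^4).$$
Put each of these rows into $S$ independently with probability $q=Q^{-18}$, and let $Y_j=\sum_{i\in S}a_{ij}^2$. Then $\mathbb EY_j=qn_j$ and
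$$\mathbb EY_j^2\le q^2n_j^2+qW^2n_j\le2q^2Q^6\tau^2n_j.$$
For $n_j>0$, Hölder's inequality gives
$$\mathbb E\sqrt{Y_j}\ge(\mathbb EY_j)^{3/2}(\mathbb EY_j^2)^{-1/2}\ge\frac{\sqrt q\,n_j}{\sqrt2\,Q^3\tau}.$$
By (T1), $\mathbb E\|A_S\|_{\infty,1}\ge N/(32Q^{16})$, whereas $2Q\,\mathbb E\sigma(S)\le3N/Q^{17}$. The claim follows from (3).

4\) *Rows that are often near zero.* The proposition follows from 3) if $\mathbb EF\le F(0)+\Theta/2$, so assume the contrary. Then $G(0)-F(0)\ge N/(3Q^{17})$ by (1). The contribution of row $i$ to this difference is
$$\Phi(b_i,\sigma_i^2)-|b_i|\le2\sigma_i\varphi(b_i/\sigma_i)\le\sigma_i.$$
Fix $P=Q^{19}$, and let $D$ be the set of $P$-regular rows with $\varphi(b_i/\sigma_i)\ge1/P$. By (2), the other rows contribute at most $(2Q+3)N/P$. Hence $\sigma(D)\ge N/P$, and
$$\Sigma:=\sum_{i\in D}\sigma_i^2\ge\tau N/P^2.\tag{4}$$

Put $s=P^{-12}$. For a uniformly random sign vector $x$, define
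$$u=\sqrt{1-s^2}\,x,\quad r_i=a_iu+b_i,\quad S=\{i\in D;\ |r_i|\le s\sigma_i\},\quad Y_j=\sum_{i\in S}a_{ij}^2.$$
We apply (T4) to the variables $a_ix/\sigma_i$, $i\in D$. The error $O(\kappa P)$ is negligible compared with $s^2$. The event $i\in S$ corresponds to an interval of length $2s/\sqrt{1-s^2}$. On this interval $0.6/P\le\varphi\le0.4$, because $|b_i|/\sigma_i\le\sqrt{2\ln P}$. Hence
$$s/P\le\Pr(i\in S)\le s\qquad(i\in D).\tag{5}$$

Call $i,i'\in D$ *close* if $|a_ia_{i'}^T|>\frac12\sigma_i\sigma_{i'}$. For a pair that is not close, the relevant bivariate normal density is below $0.19$, so $\Pr(i,i'\in S)\le s^2$. Since $\sum_{i'\in D}(a_ia_{i'}^T)^2\le P^2\tau^2\sigma_i^2$, each $i$ is close to at most $4P^4$ rows, itself included. The columns of $A_D$ have norm at most $P\tau$. Therefore
$$\mathbb E\sum_jY_j\ge\frac{s\Sigma}P,\qquad\mathbb E\sum_jY_j^2\le(s^2P^2\tau^2+4P^4W^2)\Sigma\le2s^2P^2\tau^2\Sigma.\tag{6}$$

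5\) *A perturbation directed at $S$.* Put $\lambda=s^2/2$ and $\omega=\sqrt sP^2\tau$; note that $W\le\omega$. Take independent standard normal variables $g_i$, independent of $x$, and let
$$v_j=\lambda\sin\Big(\frac1\omega\sum_{i\in S}a_{ij}g_i\Big).$$
Then $\|u\pm v\|_\infty\le1$.

Fix $x$ and $i\in S$. We have $\mathbb E\sin(t+a\gamma)=\exp(-a^2/2)\sin t$, and $\mathbb E\sin(a|\gamma|)\ge a/2$ for $0\le a\le1$. It follows that
$$\mathbb E_g|a_iv|\ge\mathbb E_g[\operatorname{sgn}(g_i)\,a_iv]\ge\frac\lambda{2\omega}\sum_ja_{ij}^2\exp\Big(-\frac{Y_j}{2\omega^2}\Big).$$
Sum over $i\in S$ and average over $x$. By (6) and (4),
$$\mathbb E\sum_{i\in S}|a_iv|\ge\frac\lambda{2\omega}\,\mathbb E\sum_j\Big(Y_j-\frac{Y_j^2}{2\omega^2}\Big)\ge\frac{\lambda s\Sigma}{4\omega P}\ge\frac{\lambda\sqrt s\,N}{4P^5}.\tag{7}$$

For an arbitrary row $i$, put $V_i=(s^2-\lambda^2)\sigma_i^2$ and $\Delta_i=\sum_ja_{ij}^2u_jv_j$. Then
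$$\sum_ja_{ij}^2\big(1-(u_j\pm v_j)^2\big)\ge V_i-2|\Delta_i|.$$
Define the nonnegative convex function
$$\psi_i(t)=\tfrac12\big(\Phi(r_i+t,V_i)+\Phi(r_i-t,V_i)\big)-\Phi(r_i,V_i).$$
We obtain
$$\tfrac12\big(G(u+v)+G(u-v)\big)\ge\Big[c^Tu+\sum_i\Phi(r_i,V_i)\Big]+\sum_{i\in S}\psi_i(a_iv)-\sum_i\sqrt{2|\Delta_i|}.\tag{8}$$

6\) *The three terms in (8).* By (T3),
$$\mathbb E\Phi(r_i,V_i)=\Phi(b_i,(1-\lambda^2)\sigma_i^2)+O(W)\ge\Phi(b_i,\sigma_i^2)-\lambda^2\sigma_i-O(W).$$
So the first term has expectation at least $\mathbb EF-\sqrt2\lambda^2N-O(\kappa N)$.

For the second term, let $i\in S$ and $h=s\sigma_i$. Then $|r_i|\le h$ and $h^2/2\le V_i\le h^2$. The second derivative of $\Phi$ in $r$ is $2\varphi(r/\sqrt V)/\sqrt V$. With $c_2=\varphi(2\sqrt2)$, this gives $\psi_i(t)\ge c_2t^2/h$ for $|t|\le h$, and by convexity $\psi_i(t)\ge c_2|t|$ for $|t|\ge h$. Hence
$$\psi_i(t)\ge c_2(\mu|t|-\mu^2h)\qquad(0\le\mu\le1).$$
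Choose $\mu=\lambda s^{-3/2}P^{-6}$. By (7) and (5), the second term has expectation at least
$$c_2\Big(\frac{\mu\lambda\sqrt s\,N}{4P^5}-\sqrt2\mu^2s^2N\Big)=c_2\Big(\frac P4-\sqrt2\Big)\lambda^2N\ge3\lambda^2N.$$

For the third term, fix $x$. As a function of $g$, $\Delta_i$ has mean zero, and its gradient has length at most $(\lambda/\omega)P\tau W\sigma_i\le W\sigma_i$. By (T5), $\mathbb E\Delta_i^2\le W^2\sigma_i^2$. Therefore
$$\mathbb E\sum_i\sqrt{2|\Delta_i|}\le\sum_i\sqrt{2W\sigma_i}\le\sqrt{2\sqrt2\,WmN}\le2\sqrt\kappa N.$$

Now (1) and (8) give $M-\mathbb EF\ge\lambda^2N-O(\sqrt\kappa N)$. Since $\lambda^2=Q^{-912}/4$ and $\sqrt\kappa=Q^{-1000}$, the proof is complete. □

**Note** Parts 4)–6) are related to the stability argument for local fields in spin glasses (Thouless, Anderson and Palmer [16]; Palmer and Pond [12]). There, too, a configuration with many nearly vanishing fields admits a collective improvement.

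**Proposition 2** *If $F$ is $k$-spread, then $F(x)\ge M-\kappa N$ holds for at most a fraction $\exp(-\kappa k/512)$ of the sign vectors $x$.*

*Proof.* By (i), $F$ is $4Nk^{-1/2}$-Lipschitz. By Proposition 1, $M-\kappa N\ge\mathbb EF+\frac12\sqrt\kappa N$. Apply (T5). □

## 4 The search tree

Fix an integer $C\ge2$. We wish to maximize
$$f(z)=c^Tz+\|Az+b\|_1\qquad(z\in\{-1,1\}^n),$$
where the data are integers, $m\le Cn$ and $|a_{ij}|\le C$. Truncating $b_i$ at $\pm Cn$ and $c_j$ at $\pm(Cm+1)$ does not change the maximizers, so we assume this has been done. Take $Q\ge C^2$ and put
$$K=2Q/\kappa,\qquad H=\lceil\log_2K\rceil,\qquad\theta=\tfrac12\,32^{-(H+1)},\qquad\delta=\theta/200.$$
Then $2^{-11}K^{-5}\le\theta\le K^{-5}$. We assume that $n$ is large in terms of $Q$.

**Definition** A *state* consists of:

- a set $U$ of *free* columns, with values $z_j=\pm1$ for the other columns;
- a set $R$ of *open* rows, with signs $y_i=\pm1$ for the other rows;
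- a vector $w\in[-1,1]^U$.

Its *residual function* is the following function of $z_U$:
$$F(z_U)=c^Tz+\sum_{i\notin R}y_i(Az+b)_i+\sum_{i\in R}|(Az+b)_i|.$$
The *norm* of the state is the integer $N(F)$.

In the initial state all columns are free, all rows are open, and $w=0$. To *branch* on a free column $j$ means to create two successors with $z_j=\pm1$, deleting $j$ from $U$ and $w_j$ from $w$. Neither branching nor closing a row increases the norm.

For an open row $i$, let $\tilde a_i$ be its restriction to $U$, and let $\hat r_i$ be the value of $(Az+b)_i$ at $z_U=w$. To *settle* a state means to apply the following rules as long as possible, always using the smallest eligible index.

(a) If $|w_j|>\frac12$ for some $j\in U$, branch on $j$.

(b) Otherwise, if $|\hat r_i|>Q\|\tilde a_i\|_2$ for some open row $i$, close that row. Its sign depends on a given set $I$ of rows. For $i\notin I$, put $y_i=\operatorname{sgn}\hat r_i$. For $i\in I$, put $y_i=-\operatorname{sgn}\hat r_i$ and, if $\tilde a_i\ne0$, replace $w$ by $w-\hat r_i\tilde a_i^T/\|\tilde a_i\|_2^2$, truncated coordinatewise to $[-1,1]$.

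Given $I$ and nonnegative integers $k_1,k_2,\dots$, finitely many of them nonzero, we build a tree. First settle the initial state. Then perform rounds $t=1,2,\dots$ as follows.

1. Apply (T2) to the matrix $\hat A$ of the residual function, and order the free columns by nonincreasing $\beta_j$.
2. Perform $k_t$ *steps*. A step branches on the first column in this order that is still free, if there is one, and then settles the resulting states.

After the last nonempty round, branch on all remaining columns. The leaves correspond bijectively to the sign vectors. There are at most $m$ updates of $w$ on a path, so all numbers have polynomial length and each transition takes polynomial time.

Fix a maximizer $z^*$ of $f$ and signs $y_i^*$ with $y_i^*(Az^*+b)_i\ge0$. The *correct parameters* are defined by following the path to $z^*$:

- A row is placed in $I$ if $\operatorname{sgn}\hat r_i\ne y_i^*$ when it is closed. Membership in $I$ is consulted only at that moment, so there is no circularity.
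- If round $t$ starts with norm $N_t>0$, it ends with the first step after which the norm is at most $N_t/2$. If $N_t=0$, then $k_t=0$.

There are $O(\log n)$ nonempty rounds. On this *optimal path* every closed row has sign $y_i^*$. Hence each residual function on it is maximized by $z_U^*$, with value $f(z^*)$.

Let $\bar w_j$ be the value of $w_j$ when the optimal path branches on $j$, and put
$$X=Q^2|I|+\sum_j\bar w_j^2.$$

**Proposition 3** *For the correct parameters, $X\le2n$ and $\prod_j(1+\frac14z_j^*\bar w_j)\ge\exp(X/16)$.*

*Proof.* Consider the moment when a row $i\in I$ is closed, and let $r=(Az^*+b)_i$. Then $r\hat r_i\le0$ and $\tilde a_i(z_U^*-w)=r-\hat r_i\ne0$. The update changes $\|z_U^*-w\|_2^2$ by
$$(2r\hat r_i-\hat r_i^2)/\|\tilde a_i\|_2^2\le-Q^2,$$
and truncation does not increase this quantity. It starts at $n$ and ends at $0$, and branching on $j$ removes the term $(z_j^*-\bar w_j)^2$. Hence
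$$\sum_j(z_j^*-\bar w_j)^2\le n-Q^2|I|,\quad\text{that is,}\quad\sum_jz_j^*\bar w_j\ge X/2.$$
This gives $X\le2n$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac14$, the logarithm of the product is at least $X/8-X/16$. □

**Note** The update in (b) and the argument above are those of the relaxation, or perceptron, method [11]. Here they turn each wrongly predicted row sign into information about $z^*$.

**Proposition 4** *Suppose that $X<\delta n$. Suppose also that on the optimal path every round starting with at least $n/2$ free columns has $N_t>Kn$. Then there are a set $J$ of rounds and nonoverlapping segments of the optimal path, one for each $t\in J$, with the following properties.*

*(1) Segment $t$ begins just before the last step of round $t$. It ends at the end of round $t+H$, where at least $\theta n$ columns are free.*

*(2) The residual function $F_t$ at its beginning is $k_t$-spread.*

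*(3) The norm at its end is at most $\kappa N(F_t)$.*

*(4) $\sum_{t\in J}k_t\ge n/(4(H+1))$.*

*Proof.* 1) Rule (a) is used at most $4X<4\delta n$ times. Let $1,\dots,T$ be the rounds that start with at least $n/2$ free columns. Then
$$k_1+\dots+k_T\ge n/2-4\delta n\ge n/3.$$
For each nonempty round, define its segment as in (1). The choice of $k_t$ gives $N(F_t)>N_t/2$.

2\) Suppose a nonempty round starts with $p$ free columns, and let $U$ be the free set just before its last step. By (T2),
$$N_t/2<N(F_t)\le2N_t\Big(\sum_{j\in U}\beta_j\Big)^{1/2}.$$
The last $l$ columns in the order have total weight at most $l/p$. So the part of the order beginning with the first free column has more than $p/16$ members. At least $p/16-1-4\delta n$ of them are free at the end of the round, and this is at least $p/32$ when $p\ge\theta n$. By induction, at least $\theta n$ columns are free at the end of round $T+H$.

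3\) Let $t\le T$ and $N=N(F_t)$. The norm $N'$ at the end of segment $t$ satisfies
$$N'\le2^{-(H+1)}N_t\le N/K,$$
which gives (3).

At the beginning of the segment, the first $k_t-1$ columns of the order are fixed. Every free column therefore has $\beta_j\le1/k_t$. Add to $\alpha_0$ the weights of the rows closed since the start of the round. Then (T2) and $N_t<2N$ give condition (i) of the definition in Section 3. Condition (ii) holds because the state is settled. Condition (iv) holds with $W=C$, since $C^2n\le Qn<\kappa N$.

Let $Z$ be the set of rows still open at the end of the segment. In that settled state, (T1) gives
$$\sum_{i\in Z}|(Az^*+b)_i|\le\sum_{i\in Z}\big(|\hat r_i|+|\tilde a_i(z_U^*-w)|\big)\le(\sqrt2Q+\tfrac32)N'\le\kappa N.$$
So condition (iii) holds if at most $Qk_t$ rows are closed during the segment. Call such a round $t\le T$ *good*.

4\) The closing of a given row falls into at most $H+1$ segments. Hence the sum of $k_t$ over the rounds $t\le T$ that are not good is at most
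$$(H+1)m/Q\le(H+1)n/\sqrt Q\le n/12.$$
The sum over the good rounds is thus at least $n/4$. Let $J$ consist of the good rounds in the residue class modulo $H+1$ with the largest sum. Their segments do not overlap. □

## 5 The result

**Theorem 1** *There is an absolute constant $a$ with the following property. For each fixed integer $C\ge2$, the problem below is solvable by a deterministic algorithm in time $O(2^{(1-\varepsilon)n})$, apart from reading the input, where $\varepsilon=C^{-a}$.*

Instance. *An integer $m\times n$ matrix $A$ with $m\le Cn$ and $|a_{ij}|\le C$, and integer vectors $b,c$.*

Task. *Find $z\in\{-1,1\}^n$ maximizing $c^Tz+\|Az+b\|_1$.*

*Proof.* Let $Q$ be the larger of $C^2$ and a sufficiently large absolute constant. We run three searches and return the best sign vector found.

Each search tries all $2^{O(\log^2n)}$ sequences of $O(\log n)$ numbers $k_t\le n$, together with certain sets $I$. For $\delta n\le\xi\le2n$, the number of sets $I$ with $|I|\le\xi/Q^2$ is at most
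$$(3CnQ^2/\xi)^{\xi/Q^2}\le2^{\xi/32},\tag{9}$$
because $1/\delta$ is bounded by a fixed power of $Q$.

1\) *Prediction.* Give the branch $z_j$ the probability $\frac12(1+\frac14z_jw_j)$, and give a node the product of the probabilities on its path. For each integer $\xi\in[\delta n,2n]$ and each $I$ with $|I|\le\xi/Q^2$, explore the nodes of probability at least $2^{-n+\lfloor\xi/16\rfloor-1}$.

The probabilities at each branching depth sum to 1. By (9), the total time is therefore at most $2^{n-\delta n/32+O(\log^2n)}$. If $X\ge\delta n$, then Proposition 3 shows that $z^*$ is reached with the correct parameters and $\xi=\lceil X\rceil$.

The other two searches deal with the case $X<\delta n$. They try only the sets $I$ with $|I|\le\delta n/Q^2$, of which there are at most $2^{\delta n/32}$.

2\) *A sparse remainder.* Try each round number $t$, up to the first empty round. Consider all states at the start of round $t$ having at least $n/2$ free columns. Put $h=\lfloor n/8\rfloor$. Discard a state unless its matrix $\hat A$ has $2h$ columns of 1-norm at most $36K^2$. If it has, choose $2h$ such columns and enumerate the values of all other free columns.

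For each assignment it remains to maximize the residual function over $(x',x'')\in\{-1,1\}^h\times\{-1,1\}^h$. Let $\ell_i$ be the 1-norm of row $i$ of $\hat A$ on these columns, so that $\sum_i\ell_i\le72K^2h$. Truncate the offset in each absolute value to $[-\ell_i,\ell_i]$, and write the linear term as an absolute value with offset $\ell_0$. This changes the function by a constant and brings it to the form
$$\sum_i|p_i(x')-q_i(x'')|,$$
where $p_i,q_i$ take integer values in $[-2\ell_i,2\ell_i]$.

Encode each such value $p$ by $p+2\ell_i$ ones followed by zeros, using $4\ell_i$ bits in all. The sum becomes a Hamming distance in dimension at most $288K^2h$, and (T6) finds its maximum. The states considered have disjoint sets of completions, and $\theta\le K^{-5}$. So the time for one choice of the parameters is at most $2^{(1-\theta)n}n^{O(1)}$.

Suppose some round on the optimal path starts with at least $n/2$ free columns and norm at most $Kn$. By (T1), fewer than $n/4$ columns of $\hat A$ have Euclidean norm above $6K$. The others are integer vectors, so they have 1-norm at most $36K^2$, and the state is not discarded. Its residual function is at most $f$ and attains $f(z^*)$. Hence the search finds a maximizer of $f$.

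3\) *Pruning.* Try each set $J$ of nonempty rounds that lies in one residue class modulo $H+1$ and satisfies property (4) of Proposition 4. Try also all integer thresholds $L_t$, $t\in J$, in the polynomially bounded range of the residual functions. This adds a factor $2^{O(\log^2n)}$.

Search the tree in depth. Until the last segment has ended, discard every state with fewer than $\theta n$ free columns. At a state where segment $t\in J$ begins, with residual function $F$, proceed as follows.

- Enumerate its descendants at the end of the segment.
- Give each descendant a *score*: the value of $F$ at its partial assignment, with zeros in the columns that remain free. It *passes* if its score is at least $L_t$.
- If the passing descendants account for more than a fraction $2\exp(-\kappa k_t/512)$ of the completions of the state, discard the state. Otherwise continue from the passing descendants only.

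After the last segment, evaluate $f$ at all remaining completions.

The whole tree has at most $2^{(1-\theta)n}n^{O(1)}$ states with at least $\theta n$ free columns, and each is visited at most twice. The number of completions evaluated at the end is at most
$$2^n\prod_{t\in J}2\exp(-\kappa k_t/512)\le2^nn^{O(1)}\exp\Big(-\frac{\kappa n}{2048(H+1)}\Big)\le2^{(1-\theta)n}n^{O(1)}.$$

If neither 1) nor 2) is guaranteed to succeed, Proposition 4 applies. Take its set $J$, and let $L_t$ be the score of the descendant on the optimal path. Let $F'$ be the residual function of that descendant. Then
$$L_t\ge F'(0)\ge f(z^*)-N(F')\ge f(z^*)-\kappa N(F_t).$$
Pair the completions of any passing descendant by negating its free coordinates. By convexity, $F_t\ge L_t$ on at least one member of each pair. Proposition 2 now shows that the passing descendants account for at most a fraction $2\exp(-\kappa k_t/512)$. So the optimal path is never discarded, and $z^*$ is found.

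All three searches take time $O(2^{(1-\delta/40)n})$. Finally, $\delta/40\ge C^{-a}$ for a suitable absolute constant $a$. □

**Note** Fast matrix multiplication and exponential space enter only through (T6), in the second search.

## 6 Corollaries

In Corollaries 1, 2 and 4, $C$ is fixed and $\varepsilon$ is as in Theorem 1. We write $e=(1,\dots,1)^T$.

**Corollary 1** *For integer $m\times n$ matrices with $m\le Cn$ and $|a_{ij}|\le C$, the norm $\|A\|_{\infty,1}$ can be computed in time $O(2^{(1-\varepsilon)n})$.*

*Proof.* Take $b=0$ and $c=0$. □

**Note** For a square matrix with entries $\pm1$, a maximizing pair $y,z$ is an optimal switching of rows and columns in the Gale–Berlekamp game.

**Corollary 2** *For the same matrices, the cut norm*
$$\max\{|u^TAv|;\ u\in\{0,1\}^m,\ v\in\{0,1\}^n\}$$
*can be computed in time $O(2^{(1-\varepsilon)n})$.*

*Proof.* Put $u=\frac12(e+y)$ and $v=\frac12(e+z)$. The maximum of $4u^TAv$ over $y$ equals $e^TAe+e^TAz+\|Az+Ae\|_1$. Apply Theorem 1 to $A$ and to $-A$. □

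**Corollary 3** *There is an absolute $\varepsilon'>0$ such that the following problem is solvable in time $O(2^{(1/2-\varepsilon')p})$.*

Instance. *A simple bipartite graph on $p$ Boolean variables, with an arbitrary constraint on the two variables of each edge.*

Task. *Satisfy as many constraints as possible.*

*Proof.* Let the sides have sizes $m\ge n$. In $\pm1$ variables, four times the number of satisfied constraints equals $y^TAz+b^Ty+c^Tz$ plus a constant, with integer data and $|a_{ij}|\le2$. Maximizing over $y$ gives the function of Theorem 1. If $n\le p/3$, enumerate $z$. Otherwise $m\le2n$ and $n\le p/2$, and the theorem applies with $C=2$. □

The next statement returns to the quantities studied in [13].

**Corollary 4** *Let $A$ be a nonsingular integer $n\times n$ matrix with $|a_{ij}|\le C$. Each of the following can be computed in time $O(2^{(1-\varepsilon)n})$:*

*(1) $\max\{\|x\|_1;\ -e\le A^{-1}x\le e\}$;*

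*(2) the distance from $A^{-1}$ to the singular matrices in the entrywise maximum norm;*

*(3) the largest optimal value, over $-e\le b\le e$, of the linear program*
$$\min\{e^Tx_1+e^Tx_2;\ (A^{-1})^T(x_1-x_2)=b,\ x_1\ge0,\ x_2\ge0\}.$$

*Proof.* The first quantity is $\|A\|_{\infty,1}$, and the third is $\|A^T\|_{\infty,1}=\|A\|_{\infty,1}$. The second is $1/\|A\|_{\infty,1}$ by Kahan's theorem [10, p. 775]. These identities are used in [13, Theorem 2 and Corollary 12]. Now apply Corollary 1. □

## 7 Appendix: The saving must depend on $m/n$

The Strong Exponential Time Hypothesis states that there is no $\varepsilon>0$ such that $k$-SAT is solvable in time $O(2^{(1-\varepsilon)n})$ for all $k$. The following observation is of a standard type (compare [2]). It explains the restriction on the number of rows.

**Proposition 5** *Suppose that a single $\varepsilon>0$ works in Theorem 1 for all $C$, even if only for matrices with entries $0,\pm1$. Then the Strong Exponential Time Hypothesis is false.*

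*Proof.* By the sparsification lemma [9], it suffices to treat $k$-CNF formulas with $O(n)$ clauses. The indicator of a clause is the sum of the indicators of its fewer than $2^k$ satisfying assignments. The indicator of the assignment $z_{j_1}=s_1,\dots,z_{j_l}=s_l$ is
$$\tfrac14(|r|+r),\qquad r=s_1z_{j_1}+\dots+s_lz_{j_l}-l+2.$$
Up to a constant, four times the number of satisfied clauses therefore has the form $c^Tz+\|Az+b\|_1$, where $A$ has $O(n)$ rows and entries $0,\pm1$. □

Proposition 5 does not show that the bound on the entries is necessary. Whether a running time $(2-\varepsilon)^n$ is possible for all square rational matrices is left open.

## References

[1] J. Alman, T. M. Chan and R. Williams, *Polynomial representations of threshold functions and algorithmic applications*, Proc. 57th IEEE FOCS, 2016, pp. 467–476.

[2] J. Alman and R. Williams, *Probabilistic polynomials and Hamming nearest neighbors*, Proc. 56th IEEE FOCS, 2015, pp. 136–150.

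[3] N. Alon and A. Naor, *Approximating the cut-norm via Grothendieck's inequality*, SIAM J. Comput., 35(2006), pp. 787–803.

[4] M. Araújo, F. Hirsch and M. T. Quintino, *Bell nonlocality with a single shot*, Quantum, 4(2020), article 353.

[5] V. Bentkus, *A Lyapunov-type bound in $R^d$*, Theory Probab. Appl., 49(2005), pp. 311–323.

[6] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[7] L. Goldstein, *Bounds on the constant in the mean central limit theorem*, Ann. Probab., 38(2010), pp. 1672–1689.

[8] R. Impagliazzo, R. Paturi and S. Schneider, *A satisfiability algorithm for sparse depth two threshold circuits*, Proc. 54th IEEE FOCS, 2013, pp. 479–488.

[9] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63(2001), pp. 512–530.

[10] W. Kahan, *Numerical linear algebra*, Can. Math. Bull., 9(1966), pp. 757–801.

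[11] T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Can. J. Math., 6(1954), pp. 393–404.

[12] R. G. Palmer and C. M. Pond, *Internal field distributions in model spin glasses*, J. Phys. F, 9(1979), pp. 1451–1459.

[13] J. Rohn, *NP-hardness results for some linear and quadratic problems*, Technical report, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague, 1995.

[14] J. Rohn, *Computing the norm $\|A\|_{\infty,1}$ is NP-hard*, Linear Multilinear Algebra, 47(2000), pp. 195–204.

[15] S. J. Szarek, *On the best constants in the Khinchin inequality*, Studia Math., 58(1976), pp. 197–208.

[16] D. J. Thouless, P. W. Anderson and R. G. Palmer, *Solution of 'Solvable model of a spin glass'*, Phil. Mag., 35(1977), pp. 593–601.

[17] J. A. Tropp, *Column subset selection, matrix factorization, and eigenvalue optimization*, Proc. 20th ACM-SIAM SODA, 2009, pp. 978–986.

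[18] R. Williams, *A new algorithm for optimal 2-constraint satisfaction and its implications*, Theoret. Comput. Sci., 348(2005), pp. 357–365.
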